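# Prefix-Tuning Makes Almost Every Pretrained Transformer a Universal Approximator

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing universality theorems for prefix-tuning on sequences concern transformers whose weights were designed for the proof. Petrov et al. (2024a) asked what a prefix can do with a given pretrained model, and whether it needs more parameters than training. We answer both questions for transformers with RMS normalization, rotary positions and arbitrary smooth MLPs. Suppose the model exceeds a size that depends only on the token dimension $m$, and satisfies rank conditions that hold for almost all weights. Then prefixes make it uniformly approximate every continuous sequence-to-sequence function with values in the range of its output layer. For scalar tokens, 13 layers with 25 heads of dimension 120 suffice for every sequence length $T$ and every accuracy $\epsilon$. A 1-Lipschitz target needs prefix length at most $\mathrm{poly}(T)\,(6/\epsilon)^{mT}$. No method whose parameters depend continuously on the target has a smaller exponent. These results hold for bidirectional models, and for causal models with $4T$ blank tokens appended. Without blank tokens, causal models of logarithmic size are universal at their last position.

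## 1 Introduction

Large transformers are often adapted without changing their weights. Soft prompting optimizes additional input embeddings (Lester et al., 2021), while prefix-tuning optimizes additional keys and values in every layer (Li and Liang, 2021). How much of the behavior of a model can be rewritten in this way? Does the answer depend on what the model learned in pretraining?

Wang et al. (2023), Hu et al. (2025) and Nakada et al. (2025) construct transformers that prompts turn into universal approximators. Petrov et al. (2024a) construct a single attention head that approximates functions on the sphere $S^m$ with a prefix of length $O(\epsilon^{-10-14m-4m^2})$. For sequences of length $T$ they propose a construction with $T+2$ layers. They leave two problems open. The first is to determine which functions a realistic pretrained model can approximate. The second is whether prefix-tuning can reach the $O(\epsilon^{-m})$ parameter count of training.

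The closest progress on the first problem is by Hsu and Lai (2026). They show that a random attention layer without normalization can be prompted to approximate Hölder functions of a single token. Liu et al. (2026) show that sufficiently wide random transformers can simulate other transformers when the input embedding is tuned.

Sequences raise two further difficulties. First, normalization bounds the attention scores between input tokens by a constant fixed in pretraining. No prefix can then make a head single out one token of a long input. Second, a model of fixed width cannot gather a long input at one position. Packing the sequence into one number works in integral norms (Yun et al., 2020), but it is discontinuous and fails in the uniform norm. Even with trained weights, the uniform results we know let the depth or the width grow with $T$ or $1/\epsilon$ (Furuya et al., 2024; de Feo, 2026).

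We overcome both difficulties. In particular:

1. We show that two rounds of nearly uniform attention can route information between tokens with arbitrary accuracy (Theorem 1).
2. We prove that almost every frozen transformer above a fixed size is a uniform universal approximator at every sequence length (Theorem 2). This determines exactly which functions it can approximate (Corollary 1).
3. We give a Jackson-type bound on the prefix length, with an exponent that is optimal under continuous parameter selection (Proposition 1).
4. We extend universality to causal models (Corollary 2 and Theorem 3).

## 2 Background Material

### 2.1 Transformer Architecture

We consider $L$ layers, each with $H$ heads of dimension $p$, and a residual stream of dimension $d=Hp$. The input is $x=(x_1,\dots,x_T)$ with $x_t\in[0,1]^m$. It is embedded as $h_t=\mathbf Ex_t+\mathbf e$. Write $|\cdot|$ for the Euclidean norm, and
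$$\nu(h)=h/\sqrt{|h|^2+\epsilon_0},\qquad \epsilon_0>0,$$
for RMS normalization. Gains and scale factors are absorbed into the weights. Head $a$ computes
$$q_t=\mathbf R_t\mathbf Q_a\nu(h_t),\qquad k_t=\mathbf R_t\mathbf K_a\nu(h_t),\qquad v_t=\mathbf V_a\nu(h_t).$$
Here $\mathbf R_1,\mathbf R_2,\dots$ are pairwise distinct orthogonal matrices, as in rotary position encoding (Su et al., 2024).

A *prefix of length $N$* gives each head of each layer at most $N$ freely chosen pairs $(k,v)\in\mathbb R^p\times\mathbb R^p$. These do not depend on $x$. A layer maps $h_t$ to $\Psi(h'_t)$, where
$$h'_t=h_t+\sum_{a=1}^H\mathbf O_a\frac{\sum_{(k,v)}e^{\langle q_t,k\rangle}v}{\sum_{(k,v)}e^{\langle q_t,k\rangle}},\qquad \Psi(h)=h+F(\nu(h)).$$
The inner sums run over the prefix of head $a$ and the tokens that $t$ sees. A token sees all tokens in a *bidirectional* model, and the tokens $j\le t$ in a *causal* model. The MLP $F:\mathbb R^d\to\mathbb R^d$ of each layer is any $C^\infty$ map, such as a GELU or SwiGLU network.

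The output at position $t$ is $\mathbf U\nu(h_t)$ after the last layer, where $\mathbf U\in\mathbb R^{m\times d}$ has rank $m$. After a linear change of output coordinates, $\mathbf U$ has orthonormal rows. All outputs then lie in the closed unit ball $\mathbb B\subset\mathbb R^m$.

We use $r$ heads per layer for communication. Except in Theorem 3, we take $r=4m(m+1)$.

**Definition 1 (Non-degenerate Transformer).** A transformer with $H\ge3r+1$ and $p\ge3r(m+4)$ is *non-degenerate* if the following hold.

1. In each layer, $\mathbf O=[\mathbf O_1\cdots\mathbf O_H]$ is invertible.
2. In each layer, stack $\mathbf Q_a,\mathbf K_a,\mathbf V_a$ for $a\le r$. Appending any one other query matrix of this layer, or any one query matrix of the next layer, gives a matrix of full row rank.
3. For each layer and each query matrix $\mathbf Q'$ of the next layer, the vectors $\mathbf Q'\mathbf O_ae_i$ with $a\le r$ and $i\le m+4$ are linearly independent. Here the $e_i$ are standard basis vectors.
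4. $\mathbf Q[\mathbf E,\mathbf e]$ is injective for each query matrix $\mathbf Q$ of the first two layers.

The dimensions allow each condition to be met, so each fails only on a proper algebraic subset of the weights. Hence almost all weights are non-degenerate. The conditions involve neither $T$ nor the MLPs. We assume them from now on.

### 2.2 Universal Approximation

**Definition 2 (Concept and Hypothesis Classes).** The concept class $\mathcal C_{T,m}$ consists of the continuous maps $f:[0,1]^{mT}\to\mathbb B^T$. We use the norm $\|f\|=\sup_x\max_t|f_t(x)|$ and the modulus of continuity
$$\omega(f;\theta)=\sup\{|f_t(x)-f_t(x')| : t\le T,\ \|x-x'\|_\infty\le\theta\}.$$
The hypothesis class $\mathcal H^N_T$ consists of the maps that the frozen model computes with prefixes of length $N$.

A *density-type* result says that $\bigcup_N\mathcal H_T^N$ is dense in $\mathcal C_{T,m}$. A *Jackson-type* result also bounds $N$ in terms of the accuracy. We call $f$ 1-Lipschitz if $\omega(f;\theta)\le\theta$ for all $\theta$.

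## 3 Token-wise Computation with a Single Attention Layer

We keep the normalized state of each token close to a base point and store information in its displacement. Large prefix keys can read small displacements. If the base queries differ, each position can also be given its own part of the prefix.

**Lemma 1 (One Head).** Let $q_1^0,\dots,q_T^0\in\mathbb R^p$ be nonzero and have distinct directions. There are closed balls $B_t$ around them with the following property. For each $t$, take vectors $\kappa_{t,1},\dots,\kappa_{t,J}$, a linear map $\ell_t:\mathbb R^p\to\mathbb R^D$, and polynomials $g_{t,i}:\mathbb R^D\to\mathbb R^p$ of degree at most $M$. Then prefixes of length $TJ(M+1)^D$ bring the output of a head arbitrarily close to
$$\frac{\sum_ie^{\langle\kappa_{t,i},q\rangle}g_{t,i}(\ell_tq)}{\sum_ie^{\langle\kappa_{t,i},q\rangle}},\tag{1}$$
uniformly over $t$ and queries $q\in B_t$.

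*Proof.* Put $\hat q_t=q_t^0/|q_t^0|$. Choose $B_t$ so that on it $\langle\hat q_t,q\rangle$ is positive and exceeds $\langle\hat q_{t'},q\rangle$ for all $t'\ne t$.

Replace each argument $z$ of $g_{t,i}$ by $(e^{\eta z}-1)/\eta$. This gives an exponential sum
$$\sum_{\mu\in\{0,\dots,M\}^D}w_{t,i,\mu}\,e^{\eta\langle\mu,\ell_tq\rangle}$$
that tends to $g_{t,i}(\ell_tq)$ uniformly on $B_t$ as $\eta\to0$. Use the prefix pairs
$$\big(\kappa_{t,i}+\eta\,\ell_t^\top\mu+\tau\hat q_t,\ \ (M+1)^Dw_{t,i,\mu}\big).$$
The input tokens have bounded keys and values. So for $q\in B_t$ and $\tau\to\infty$, only the pairs with index $t$ contribute. After the common factor is cancelled, their denominator is that of (1) times $\sum_\mu e^{\eta\langle\mu,\ell_tq\rangle}$. The latter sum tends to $(M+1)^D$ as $\eta\to0$. Choose $\eta$ small and then $\tau$ large. ∎

From now on prefixes come in families of bounded length, indexed by $\delta\to0$. All asymptotic statements are uniform in $x$. *Registers* are continuous functions $s_t=s_t(x)\in\mathbb R^D$, one for each position.

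**Definition 3 (Available Registers).** The registers $s$ are *available at layer $l$* if, for some family of prefixes in the earlier layers, the states entering layer $l$ and the queries of each of its heads satisfy
$$h_t=b_t(\delta)+\mathbf B_ts_t+o(1),\qquad q_t=q_t^0+\delta\mathbf A_ts_t+o(\delta).$$
We require that $[q_t^0,\mathbf A_t]$ be injective and that $q_1^0,\dots,q_T^0$ have distinct directions.

**Lemma 2 (Input).** The registers $s_t=x_t$ are available at layer 2, with prefix length $T$.

The proof adds a large constant to the residual stream. This makes the normalization nearly affine and the MLP nearly constant.

A map has *type $(J,M)$*, with $M\ge1$, if it is continuous and is a polynomial of degree at most $M$ on each box of an axis-parallel grid with at most $J$ boxes.

**Lemma 3 (Token-wise Maps).** Let $s$ be available at layer $l$, and let $g_t:\mathbb R^D\to\mathbb R^d$ have type $(J,M)$. With prefix length $TJ(M+1)^D$ in layer $l$, the states $h_t'$ can be made uniformly arbitrarily close to $g_t(s_t)$.

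Communication will rely on cancellations of high order in $\delta$. We therefore also need a finer description of the states. The map $F\circ\nu$ is bounded and its derivative is $O(1/|h|)$. By the contraction principle and the inverse function theorem, each $\Psi$ has a smooth local right inverse near every point of sufficiently large norm. We write it $\Psi^{-1}$.

**Definition 4 (Charts).** A *chart* $\gamma$ is a tuple of smooth maps $\gamma_t$ from a neighborhood of $0\in\mathbb R^D$ to $\mathbb R^d$, independent of $\delta$.

- It is *far* if every $\Psi^{-1}$ is defined near every $\gamma_t(0)$.
- It is *readable* by a layer if, for each query matrix $\mathbf Q$ of that layer, the matrices $\mathbf Q[\gamma_t(0),\mathrm D\gamma_t(0)]$ are injective and the vectors $\mathbf R_t\mathbf Q\gamma_t(0)$ have distinct directions.
- It *encodes* $\xi_t=\xi_t(x,\delta)=O(\delta)$ *to order $M$* if $h_t=\gamma_t(\xi_t)+O(\delta^M)$.

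For $D<p$, a generic affine chart with large constant terms is far and readable. Normalization multiplies a query by a positive scalar, which preserves the two properties defining readability. Hence if a readable chart encodes $\delta s+o(\delta)$ to order 2, then $s$ is available.

**Lemma 4 (Changing Charts).** Let $\gamma'$ be a far chart.

(a) Let $s_t\in\mathbb R^D$ be available and let $g_t$ have type $(J,M_0)$. One layer with prefix length $TJ(MM_0+1)^D$ makes $\gamma'$ encode $\delta g_t(s_t)$ to order $M$.

(b) Let a readable chart encode $\xi_t\in\mathbb R^D$ to order $M$. Let $\mathbf L_t(\delta)$ be matrices of norm $O(\delta^{-k})$, with $0\le k<M$ and $\mathbf L_t\xi_t=O(\delta)$. One layer with prefix length $T(M^2+1)^D$ makes $\gamma'$ encode $\mathbf L_t\xi_t$ to order $M-k$.

In particular, (a) makes $g(s)$ available at the next layer whenever it has fewer than $p$ coordinates. Lemmas 2–4 are proved in Appendix A. The prefix cancels the frozen MLP only up to a finite Taylor order. This is why these prefix lengths do not depend on the accuracy.

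## 4 Routing with Nearly Uniform Attention

We first show that the frozen heads can compute exponential sums with small exponents. The proof is in Appendix B.

**Lemma 5 (One Round of Attention).** Let $D+r(m+4)<p$. For $a\le r$ and $t\le T$, take linear forms $\alpha_{a,t},\beta_{a,t}$ on $\mathbb R^D$ and linear maps $v_{a,t}:\mathbb R^D\to\mathbb R^{m+3}$. For any layer but the last there are a far chart $\gamma$, and a chart $\gamma^+$ readable by the next layer, with the following property. Suppose $\gamma$ encodes $\xi$ to order $M$ before the layer. Then prefixes of length $T$ make $\gamma^+$ encode $\big(\xi_t,(y_{a,t},\zeta_{a,t})_{a\le r}\big)$ to order $M$ after it, where
$$y_{a,t}=\sum_je^{\alpha_{a,t}(\xi_t)\beta_{a,j}(\xi_j)}v_{a,j}(\xi_j),\qquad \zeta_{a,t}=\sum_j\big(e^{\alpha_{a,t}(\xi_t)\beta_{a,j}(\xi_j)}-1\big).$$
Both sums run over the tokens that $t$ sees.

The scores here are $O(\delta^2)$, so each head attends almost uniformly. However, a combination of $S$ slowly varying exponentials can imitate any polynomial of degree less than $S$. This effect underlies superoscillation (Berry, 1994) and the flat limit of kernel interpolation (Driscoll and Fornberg, 2002). A fixed model has few heads, but we can assign different exponentials to different *tokens*. The attainable degree then grows with the sequence length.

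**Definition 5 (Convolution).** Each token hosts at most $\sigma$ *senders* and at most $\sigma'$ *readers*. Sender $j$ has an address $b_j\in\mathbb R$ and a value $v_j\in\mathbb R^{m+3}$. Reader $i$ has an address $a_i\in\mathbb R$. These are affine functions of the registers of the host. Given polynomials $P_1,\dots,P_{m+3}$, reader $i$ receives
$$\sum_jP_c(b_j-a_i)\,v_{j,c},\qquad c=1,\dots,m+3.$$

**Theorem 1 (Routing).** Let $s_t\in\mathbb R^D$ be available at layer $l$. Let $g_t:\mathbb R^D\to\mathbb R^{D'}$ have type $(J,M_0)$, with $D'\le p-2r(m+4)$. Consider a convolution on the registers $g_t(s_t)$ whose polynomials have degree less than $S$.

Place $S$ *relays* on the tokens, at most $\rho$ per token, with $\sigma\rho\le r$ and $\sigma'\rho\le r$. Suppose that every relay sees every sender and every reader sees every relay. Then any list of fewer than $p$ linear combinations of $g_t(s_t)$ and the numbers received at $t$ is available at layer $l+5$. The five layers need prefix length at most
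$$TJ(4S^2M_0+1)^{D+D'+2r(m+4)}.$$

*Proof.* Number the relays $k=0,\dots,S-1$. Define polynomials $u_{c,k}(\eta)$ by
$$\eta^{S-1}P_c\Big(\frac{w-1}{\eta}\Big)=\sum_{k=0}^{S-1}u_{c,k}(\eta)\,w^k.$$
Taking $\eta=\delta^2$ and $w=e^{\delta^2z}$ gives, for bounded $z$,
$$\sum_ku_{c,k}(\delta^2)\,e^{\delta^2kz}=\delta^{2S-2}\big(P_c(z)+O(\delta^2)\big).\tag{2}$$
We use five layers, with $M=2S$.

*First layer.* By Lemma 4(a), encode $\xi_t=\delta\,(1,g_t(s_t))$ in the chart that Lemma 5 requires for the second layer. The quantities $\delta k$, $\delta b_j$, $\delta v_j$ and $\delta a_i$ are linear in the $\xi_t$ of their hosts.

*Second layer.* Use one head for each pair of a relay slot and a sender slot. Its query is $\delta k$, its key is $\delta b_j$ and its value is $\delta v_j$. Empty slots and unused heads get zero forms. By Lemma 5, the sums belonging to relay $k$ add up to
$$y_k=\delta\sum_je^{\delta^2kb_j}v_j.$$

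*Third layer.* By Lemma 4(b) with bounded matrices, keep $\xi_t$ and form the numbers $u_{c,k}(\delta^2)\,y_{k,c}$. Encode them in the chart required for the fourth layer.

*Fourth layer.* Use one head for each pair of a reader slot and a relay slot. Its query is $-\delta a_i$, its key is $\delta k$, and its value consists of the numbers just formed. By (2), the sums belonging to reader $i$ add up to
$$\delta^{2S-1}\Big(\sum_jP_c(b_j-a_i)\,v_{j,c}+O(\delta^2)\Big).$$

*Fifth layer.* By Lemma 4(b), multiply these sums by $\delta^{-(2S-2)}$ and take the desired linear combinations. Encode the result in a far readable chart. The remaining order is $M-(2S-2)=2$, so the result is available.

Both uses of Lemma 5 have at most $D'+1+r(m+3)$ coordinates, so its dimension condition holds. The length bound follows from Lemma 4. ∎

If addresses are integers and their differences take at most $S$ values, interpolation lets $P_c$ be *any* function of the difference. In particular, we can test addresses for equality and order.

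## 5 Universal Approximation of Sequence-to-Sequence Functions

We now approximate an arbitrary function with two convolutions. The first rounds the input on several shifted grids, as in the superposition theorems of Kolmogorov (1957) and Ostrand (1965). At least one rounding is valid, but there is no continuous way to choose one. The second convolution gives each output position its own threshold for accepting a rounding. A rounding whose confidence lies near a threshold disturbs only that position. Its holder knows which position this is, and sends it the answer directly.

We describe the construction for $n$ scalar inputs $x^1,\dots,x^n\in[0,1]$ and $n'$ outputs. Fix $K\ge1$ and put $G=(K+1)^n$. The *code* of the grid point $(d_1,\dots,d_n)/K$ is $\sum_j(K+1)^{j-1}d_j\in\{0,\dots,G-1\}$. A real number is a *valid code* if it is the code of a grid point within $1/K$ of $x$ in the maximum norm. We are given tables $g_1,\dots,g_{n'}:\{0,\dots,G-1\}\to\mathbb R^{m+1}$, which we interpolate linearly.

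**Integer addresses from real numbers.** Let $\phi$ be the trapezoid equal to 1 on $[-\frac13,\frac13]$ and to 0 outside $(-\frac23,\frac23)$. Its integer translates sum to 1. Let $\psi$ be the trapezoid equal to 1 on $[\frac13,\frac23]$ and to 0 outside $(0,1)$.

A token holding a real number $z$ will need to deliver sums of the form
$$\sum_{i\in\mathbb Z}w_i\,P(b(i)-a),\tag{3}$$
where $b(i)$ is an integer and $w_i$ is a multiple of $\phi(z-i)$ or $\psi(z-i)$. Two senders suffice, one for each parity of $i$. Indeed, $w_i$ vanishes outside $[i-\frac23,i+1]$, and these intervals are disjoint for $i$ of one parity. The sender's value is the sum of the $w_i$ of its parity. Its address is $b(i)$ on the $i$-th interval and is interpolated linearly in the gaps. All breakpoints lie in $\frac13\mathbb Z$.

**First convolution: rounding.** Put $z_j=(n+1)Kx^j$. There are $n+1$ readers $k=0,\dots,n$, which we call *evaluators*. Evaluator $k$ obtains
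$$c_k=\sum_{j=1}^n(K+1)^{j-1}\sum_i\phi(z_j-i)\Big\lceil\frac{i-k}{n+1}\Big\rceil,\qquad \Phi_k=\sum_{j=1}^n\ \sum_{i\equiv k\ (\mathrm{mod}\ n+1)}\psi(z_j-i).\tag{4}$$
To compute these, take $b(i)=i\bmod(n+1)$ and note that
$$\Big\lceil\frac{i-k}{n+1}\Big\rceil=\Big\lfloor\frac i{n+1}\Big\rfloor+\mathbf 1[b(i)>k].$$
Thus (4) uses three sums of the form (3), with kernels $1$, $\mathbf 1[b>k]$ and $\mathbf 1[b=k]$. There are $2n+1$ address differences.

**Lemma 6.** If $\Phi_k<1$, then $c_k$ is a valid code. Moreover, $\Phi_k=0$ for some $k$.

*Proof.* The ceiling in (4) changes between $i$ and $i+1$ only if $i\equiv k$. The inner sum is therefore one of these ceilings unless $z_j\in(i+\frac13,i+\frac23)$ for such an $i$, in which case $\Phi_k\ge1$. Each ceiling with $\phi(z_j-i)>0$ lies in $\{0,\dots,K\}$ and is within $(n+\frac23)/(n+1)$ of $Kx^j$. This proves the first claim. Each of the $n$ inputs contributes to at most one of the $n+1$ numbers $\Phi_k$, which proves the second. ∎

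**Second convolution: distributing the answers.** Evaluator $k$ forms $z'_k=n'(1-\Phi_k)_+$. Put $B=2G+1$. Reader $t\in\{1,\dots,n'\}$ obtains
$$\begin{aligned}
Y_t&=\sum_kB^k(c_k+1)\sum_{i\ge t}\phi(z_k'-i),\\
\Phi'_t&=\sum_k\psi(z'_k-t+1),\\
Z_t&=\sum_k\psi(z'_k-t+1)\,g_t(c_k).
\end{aligned}\tag{5}$$
These are $m+3$ sums of the form (3), with $b(i)=i\in\{0,\dots,n'\}$ and kernels $\mathbf 1[b\ge t]$ and $\mathbf 1[b=t-1]$. For $Z_t$ the weights are $w_i=\psi(z_k'-i)\,g_{i+1}(c_k)$ with $0\le i<n'$. There are $2n'$ address differences.

The intervals $[B^k(c+1),B^k(c+\frac32)]$, for $0\le k\le n$ and integers $0\le c<G$, are disjoint. Let $\tilde g_t$ equal $g_t(c)$ on each of them. Interpolate it linearly in the gaps and keep it constant beyond the ends. Reader $t$ computes
$$\Omega_t=(1-\Phi'_t)_+\,\tilde g_t(Y_t)+Z_t.\tag{6}$$

**Lemma 7.** For every $x$, the vector $\Omega_t/\max(1,\Phi'_t)$ is a convex combination of values of $g_t$ at valid codes.

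*Proof.* Evaluator $k$ contributes to (5) only if $z_k'>0$, and then $c_k$ is valid by Lemma 6. Hence $Z_t$ combines values at valid codes with nonnegative weights of total $\Phi'_t$. This settles the case $\Phi'_t\ge1$.

Suppose $\Phi_t'<1$. Then no $z'_k$ lies in $[t-\frac23,t-\frac13]$, so each inner sum in $Y_t$ is 0 or 1. It is 1 for an evaluator with $\Phi_k=0$. Let $k$ be the largest index for which it is 1. The smaller indices contribute at most $GB^k/(B-1)=B^k/2$. So $Y_t$ lies in the interval belonging to $(k,c_k)$, and $\tilde g_t(Y_t)=g_t(c_k)$. The weights in (6) then sum to 1. ∎

We can now prove the main result.

**Theorem 2 (Jackson-type Bound for Almost Every Transformer).** There is a constant $C_m$, depending only on $m$, with the following property. Fix a non-degenerate bidirectional transformer with $L\ge m+12$ layers. For every $T$, every $f\in\mathcal C_{T,m}$ and every $K$ with $\omega(f;1/K)<\frac12$,
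$$\inf_{h\in\mathcal H^N_T}\|f-h\|\le3\,\omega(f;1/K)\qquad\text{whenever}\qquad N\ge(2T)^{C_m}(K+1)^{mT}.$$

*Proof.* Take $n=mT$ and $n'=T$. Lift $f_t$ to the unit sphere by setting $\hat f_t=(f_t,\sqrt{1-|f_t|^2})$. Let $g_t$ tabulate $\hat f_t$ on the grid.

*Layers.* By Lemma 2, $x$ is available at layer 2. The first convolution needs at most $2m$ senders, $2m+1$ relays and $m+1$ evaluators per token. Theorem 1 makes the pairs $(c_k,\Phi_k)$ available at layer 7.

Each token then prepares the senders of its evaluators, one evaluator per layer. The first $m$ evaluators use Lemma 4(a). The last uses the first layer of Theorem 1, applied to the second convolution. That convolution needs at most $2(m+1)$ senders, two relays and one reader per token. Thus $(Y_t,\Phi'_t,Z_t)$ is available at layer $m+12$.

Both convolutions fit into $r=4m(m+1)$ heads. There are never more than $2(m+1)(m+4)\le p-2r(m+4)$ registers. Any additional layers apply the identity, by Lemma 4(a).

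Choose a linear isometry $\iota:\mathbb R^{m+1}\to\mathbb R^d$ with $\mathbf U\iota(y,y_0)=y$. In the last layer, use Lemma 3 to bring $h'_t$ within distance 1 of $\Lambda\,\iota\Omega_t$. We show below that $\Omega_t$ is bounded away from 0. Since $F\circ\nu$ is bounded, the output tends uniformly to the first $m$ coordinates of $\Omega_t/|\Omega_t|$ as $\Lambda\to\infty$.

*Error.* Write $\omega=\omega(f;1/K)$. If $\|x-x'\|_\infty\le1/K$, then $|\hat f_t(x)-\hat f_t(x')|^2\le\omega^2+2\omega$. Hence $\langle\hat f_t(x),\hat f_t(x')\rangle\ge1-2\omega$. Put $\bar g=(\bar y,\bar y_0)=\Omega_t/\max(1,\Phi_t')$. Lemma 7 gives $|\bar y-f_t(x)|\le\omega$ and $0<1-2\omega\le|\bar g|\le1$. Therefore
$$\Big|\frac{\bar y}{|\bar g|}-f_t(x)\Big|\le(1-|\bar g|)+\omega\le3\omega.$$

*Prefix length.* All token-wise maps have degree at most 2. The first has $O(nK)^m$ boxes. The map for one evaluator has $O(TG)$ boxes, and (6) has $O(nG)$. Both convolutions have $S\le2n+1$, and the number of registers depends only on $m$. The bounds in Lemmas 3 and 4 and Theorem 1 now give the stated length. ∎

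For $m=1$ the requirements are $L\ge13$, $H\ge25$ and $p\ge120$. For comparison, LLaMA-7B has 32 layers with 32 heads of dimension 128 (Touvron et al., 2023).

**Corollary 1 (The Class of Approximable Functions).** For such a transformer and every $T$, the uniform closure of $\bigcup_N\mathcal H_T^N$ is exactly $\mathcal C_{T,m}$. For $0<\epsilon\le1$, every 1-Lipschitz $f$ is approximated to error $\epsilon$ by a prefix of length at most $(2T)^{C_m}(6/\epsilon)^{mT}$. This prefix can be chosen to depend continuously on $f$.

*Proof.* Every prefixed model belongs to the closed set $\mathcal C_{T,m}$, and Theorem 2 gives density. For the rate, take $K=\lceil4/\epsilon\rceil$. The target enters the construction only through the table entries, which depend continuously on $f$ and range over a compact set. All estimates are uniform over this set, so the charts and the small and large parameters can be chosen independently of $f$. The prefix keys are then fixed, and the prefix values are polynomials in the table entries. ∎

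The exponent cannot be improved by any such method. This follows from the argument of DeVore et al. (1989).

**Proposition 1 (Optimality).** Suppose each 1-Lipschitz $f\in\mathcal C_{T,m}$ is approximated, with error less than $1/(2K)$, from $P$ real parameters that depend continuously on $f$. Then $P\ge K^{mT}$.

*Proof.* Divide the domain into $K^{mT}$ equal cubes. For $\theta$ on the boundary of $[-1,1]^{K^{mT}}$, let one output coordinate of $f_\theta$ equal $\theta_i$ times the distance to the boundary of cube $i$, on that cube. Let the other coordinates vanish. Then $f_\theta$ is 1-Lipschitz and $\|f_\theta-f_{-\theta}\|=1/K$. If $P<K^{mT}$, the Borsuk–Ulam theorem gives a $\theta$ for which $f_\theta$ and $f_{-\theta}$ have the same parameters. One of them then has error at least $1/(2K)$. ∎

A prefix has at most $2LdN$ parameters. For a fixed model and fixed $T$, the optimal prefix length under continuous selection is therefore $\Theta(\epsilon^{-mT})$.

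**Causal models.** Information in our construction moves in one direction through five groups: inputs, relays, evaluators, relays and readers. A causal model can run it on appended blank tokens, like the pause tokens of Goyal et al. (2024).

**Corollary 2.** Theorem 2 and Corollary 1 hold for non-degenerate causal transformers of the same size, if $4T$ tokens equal to 0 are appended and the outputs are read at the last $T$ positions.

*Proof.* Place the five groups in five consecutive blocks of $T$ tokens. This meets the visibility requirement of Theorem 1. Only the constant $C_m$ changes. ∎

Without blank tokens, later parts of the input can serve as workspace for earlier parts. Appendix C proves the following density-type result.

**Theorem 3 (Causal Models without Blank Tokens).** There is a constant $C'_m$ such that the following holds whenever $H\ge C'_m$ and $L,p\ge C'_m\log(2T)$. For almost all weights and all smooth MLPs, prefixes make the output of a causal transformer at position $T$ uniformly approximate any continuous $f:[0,1]^{mT}\to\mathbb B$.

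## 6 Discussion and Conclusions

**Comparison with prior work.** Relative to Petrov et al. (2024a), Theorem 2 replaces designed weights by almost all weights and $T+2$ layers by a constant. For one token, it lowers the exponent of the prefix length from $4m^2+14m+10$ to $m$, although it uses more than one head. Their sequence construction also relies on an inner function that maps $[0,1]$ monotonically into the Cantor set. That function is discontinuous, so the argument as written does not give uniform approximation. Lemmas 6 and 7 avoid this problem.

Petrov et al. (2024b) observed that a prefix cannot change the relative attention among input tokens in its own layer. Theorem 1 is consistent with this, because the prefix of one layer sets the queries and keys of the next. We also use two known devices. Raising prefix scores to suppress the input tokens is the logit shift of Hsu and Lai (2026). Akyürek et al. (2023) use large offsets to bypass normalization.

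**Prompting is not universal in these models.** Keys and values computed from prompt tokens are bounded in terms of the weights. A softmax average changes by at most
$$\max|\Delta v|+2\max|v|\,\max|\Delta\text{score}|,$$
however many terms it has. Each layer is therefore Lipschitz in the maximum norm over tokens, with a constant independent of the prompt and its length. So neither hard nor soft prompts are universal in one forward pass. Related bounds appear in Castin et al. (2024) and Meyer et al. (2025). The same argument applies to prefixes with a fixed norm bound, so unrestricted keys and values are essential to Theorem 2.

**Limitations.** Our prefixes have very large entries, and the construction needs exact real arithmetic. We do not claim that gradient descent finds them or that they survive rounding. The input and output dimension $m$ must be small relative to the model. We have not tested Definition 1 on trained checkpoints, and we do not treat shared key–value heads or query–key normalization. Proposition 1 leaves open whether prefixes chosen discontinuously can be shorter. Theorem 3 gives no rate.

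## Impact Statement

Within the model studied here, generic pretrained weights do not restrict what someone with unrestricted access to the key–value cache can compute. A bound on the norms of cached entries does restrict it. The construction is not a practical attack.

## A Proofs for Token-wise Computation

Since $\mathbf O$ is invertible, a layer adds a vector $w$ to the state when each head outputs its block of $\mathbf O^{-1}w$.

*Proof of Lemma 2.* Fix a head of layer 1. By condition 4 of Definition 1, there is a $\kappa$ with $\langle\kappa,\mathbf Q(\mathbf Ex_t+\mathbf e)\rangle=1$ for all $x_t$. Use the keys $\tau\mathbf R_t\kappa$ for $t\le T$, all with the same value. As $\tau\to\infty$, the output of the head tends uniformly to that value. Layer 1 can thus add any constant vector, with arbitrarily small error.

For a unit vector $\beta$, choose this constant so that
$$h_t'=\delta^{-1}\beta-F(\beta)+\mathbf Ex_t+o(1).$$
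Then $\nu(h'_t)\to\beta$. After the MLP we have
$$h_t=\delta^{-1}\beta+\mathbf Ex_t+o(1),\qquad \nu(h_t)=\beta+\delta(\mathbf I-\beta\beta^\top)\mathbf Ex_t+o(\delta).$$
Each query matrix $\mathbf Q$ of layer 2 is onto, and $\mathbf{QE}$ is injective. So for generic $\beta$, every $\mathbf Q[\beta,\mathbf E]$ is injective and $(\mathbf R_t-\mathbf R_{t'})\mathbf Q\beta\ne0$ for $t\neq t'$. The vectors $\mathbf R_t\mathbf Q\beta$ are distinct and have equal norms, so their directions are distinct. ∎

*Proof of Lemma 3.* Fix $t$. Consider the sum of $|s^{(i)}-\theta|$ over the grid hyperplanes $s^{(i)}=\theta$. This convex function is the maximum of affine functions $\lambda_j$, one per box, and $\lambda_j$ attains the maximum exactly on the closed box $j$. Let $g_{t,j}$ be the polynomial on that box. Since $g_t$ is continuous,
$$\frac{\sum_je^{\tau\lambda_j(s)}g_{t,j}(s)}{\sum_je^{\tau\lambda_j(s)}}\longrightarrow g_t(s)\tag{7}$$
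uniformly on compact sets as $\tau\to\infty$. Fix a large $\tau$.

Fix a head. Since $[q_t^0,\mathbf A_t]$ is injective, there are $\kappa_{t,j}$ and $\ell_t$ of norm $O(1/\delta)$ such that, for all $s$,
$$\langle\kappa_{t,j},q^0_t+\delta\mathbf A_ts\rangle=\tau\lambda_j(s),\qquad \ell_t(q_t^0+\delta\mathbf A_ts)=s.$$
At the actual query these identities hold up to $o(1)$. Apply Lemma 1 to this head's block of the polynomials
$$\mathbf O^{-1}\big(g_{t,j}(s)-b_t(\delta)-\mathbf B_ts\big).$$
The possibly large term $b_t(\delta)$ is common to all $j$, so it passes through the average (1) unchanged. Hence $h_t'$ equals the left side of (7) at $s_t$, up to $o(1)$. Take $\delta$ small. ∎

*Proof of Lemma 4.* Let $\Gamma_t$ be the Taylor polynomial of degree $M$ of $\Psi^{-1}\circ\gamma'_t$ at 0.

(a) For each fixed $\delta$, the map $s\mapsto\Gamma_t(\delta g_t(s))$ has type $(J,MM_0)$. Lemma 3 brings $h'_t$ within $\delta^M$ of it. In doing so it selects a member of the earlier prefix family with a sufficiently small index, which does not affect any prefix length. Applying $\Psi$ gives the claim.

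(b) Let $\gamma$ be the given chart, and fix a head and a position. By readability there is a linear map $\ell_t$ such that
$$\xi\mapsto\ell_t\mathbf R_t\mathbf Q\,\nu(\gamma_t(\xi))$$
fixes 0 and has derivative $\mathbf I$ there. Let $\pi_t$ be the Taylor polynomial of degree $M$ of its local inverse. At the actual query,
$$\hat\xi:=\pi_t(\ell_tq_t)=\xi_t+O(\delta^M),\qquad \mathbf L_t\hat\xi=\mathbf L_t\xi_t+O(\delta^{M-k})=O(\delta).$$
Let $\hat\gamma_t$ be the Taylor polynomial of degree $M$ of $\gamma_t$. The vector
$$\mathbf O^{-1}\big(\Gamma_t(\mathbf L_t\hat\xi)-\hat\gamma_t(\hat\xi)\big)$$
is a polynomial of degree at most $M^2$ in $\ell_tq_t$. By Lemma 1 with $J=1$, the head can output its block of this vector with error at most $\delta^M$. Summing over heads gives
$$h_t'=\Psi^{-1}\big(\gamma_t'(\mathbf L_t\xi_t)\big)+O(\delta^{M-k}).$$
Apply $\Psi$. ∎

## B Proof of Lemma 5

*The incoming chart.* Let $\mathcal N$ be the common kernel of $\mathbf Q_a,\mathbf K_a,\mathbf V_a$ for $a\le r$. By condition 2 of Definition 1, there are linear maps $\mathbf X_t:\mathbb R^D\to\mathcal N^\perp$ such that, for all $a\le r$,
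$$\mathbf R_t\mathbf Q_a\mathbf X_t\xi=\alpha_{a,t}(\xi)e_1,\qquad \mathbf R_t\mathbf K_a\mathbf X_t\xi=\beta_{a,t}(\xi)e_1,\qquad \mathbf V_a\mathbf X_t\xi=(v_{a,t}(\xi),0).\tag{8}$$
The same condition shows that every other query matrix of this layer maps $\mathcal N$ onto $\mathbb R^p$. So does every query matrix $\mathbf Q'$ of the next layer.

Choose generic unit vectors $n_t\in\mathcal N$ and generic linear maps $\mathbf N_t:\mathbb R^D\to\mathcal N$. Then $\mathbf Q_an_t\ne0$ for $a>r$, and for each $\mathbf Q'$ the vectors $\mathbf R_t\mathbf Q'n_t$ have distinct directions. Moreover, the matrix
$$\mathbf Q'\big[\,n_t,\ \ \mathbf X_t+\mathbf N_t,\ \ (\mathbf O_ae_i)_{a\le r,\,i\le m+4}\,\big]\tag{9}$$
is injective. Indeed, it has at most $p$ columns, the last $r(m+4)$ are independent by condition 3, and the others are generic.

Near $\xi=0$, define the unit vector
$$u_t(\xi)=\mathbf X_t\xi+\sqrt{1-|\mathbf X_t\xi|^2}\ \frac{n_t+\mathbf N_t\xi}{|n_t+\mathbf N_t\xi|}.$$
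For a large constant $\Lambda$, put $\theta=\Lambda/\sqrt{\Lambda^2+\epsilon_0}$ and $\gamma_t(\xi)=\Lambda u_t(\xi/\theta)$. This chart is far, and $\nu(\gamma_t(\xi))\in\mathbf X_t\xi+\mathcal N$. The first $r$ heads therefore have exactly the queries, keys and values in (8).

*The prefix.* Give each head $a\le r$ the single pair $(0,e_{m+4})$. Let $T_t$ be one more than the number of tokens that $t$ sees. On exactly encoded states, the head outputs
$$\frac{(y_{a,t},1,0)}{T_t+\zeta_{a,t}}.$$
This head is a fixed smooth function of the states, so errors of size $O(\delta^M)$ remain $O(\delta^M)$. Also $y_{a,t}$ and $\zeta_{a,t}$ are $O(\delta)$.

Give each head $a>r$ the pairs $(\tau\mathbf R_t\mathbf Q_an_t,0)$ for $t\le T$. For small $\delta$ and large $\tau$, its output has norm at most $\delta^M$. The outgoing states are thus encoded to order $M$ by
$$\gamma_t^+\big(\xi,(y_a,\zeta_a)_a\big)=\Psi\Big(\gamma_t(\xi)+\sum_{a\le r}\mathbf O_a\frac{(y_a,1,0)}{T_t+\zeta_a}\Big).$$

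*Readability.* As $\Lambda\to\infty$, the derivative of $\Psi$ at the base point tends to $\mathbf I$. Hence
$$\gamma_t^+(0)/\Lambda\to n_t,\qquad \mathrm D_\xi\gamma^+_t(0)/\Lambda\to\mathbf X_t+(\mathbf I-n_tn_t^\top)\mathbf N_t.$$
The derivatives in $(y_a,\zeta_a)$ tend to nonzero multiples of $\mathbf O_ae_1,\dots,\mathbf O_ae_{m+4}$. After multiplication by $\mathbf Q'$, these limiting columns differ from (9) by invertible column operations. Injectivity and distinctness of directions are open conditions, so $\gamma^+$ is readable for large $\Lambda$. ∎

## C Proof of Theorem 3

In this appendix, constants depend only on $m$. We take $r$ to be a sufficiently large constant and assume Definition 1 with this $r$.

Call registers *attainable* at a layer if they are a uniform limit of registers available there. Convolutions are continuous, and continuous maps on compact sets are uniform limits of polynomials. By Lemma 4(a) and Theorem 1, we can therefore apply any continuous token-wise map to attainable registers in one layer, and a convolution in five. Uniform limits of attainable registers are attainable.

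A *request* is a pair $(u,i)$ with $u\in[0,1]$ and $i$ in a finite set of integers. It is stored as $(u,ui)$, so its label $i$ may change while $u=0$. For any bounded continuous $w$, the quantity $u\,w(i,z)$ is a continuous function of $(u,ui,uz)$.

**Two operations.** Let $I$ be an interval of positions. We will cut $I$ into a bounded number of consecutive parts of comparable size. If $I$ is too short for this, every part is its last token. Suppose $O(|I|)$ numbers are stored at positions at most $\min I$, with $O(1)$ per token. Each of the following takes $O(1)$ layers and $O(1)$ extra registers.

*(A) Evaluation.* Any continuous function of these numbers with $O(|I|)$ outputs is attainable in $I$, with $O(1)$ outputs per token.

To see this, rescale the inputs to a cube and extend the function continuously. Run (4)–(6) on four consecutive parts of $I$, as in Corollary 2, and divide by $\max(1,\Phi'_t)$. By Lemma 7, the result converges uniformly as the grid is refined.

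*(B) Lookup.* Suppose the numbers form pairs $(b_j,v_j)$ for $j\le S$, where $b_j$ is an integer whenever $v_j\ne0$. Suppose each token at a position at least $\max I$ holds $O(1)$ requests. Then each such request $(u,i)$ can obtain $u\sum_j\mathbf 1[b_j\ge i]\,v_j$.

To see this, consider
$$R_\lambda(z)=\sum_j\frac{v_j}{1+z\,e^{-\lambda(b_j+1/2)}}.$$
For integer $i$, the value $R_\lambda(e^{\lambda i})$ tends uniformly to $\sum_j\mathbf 1[b_j\ge i]\,v_j$ as $\lambda\to\infty$. The function $R_\lambda$ is a ratio of two polynomials of degree at most $S$, and its denominator is at least 1 for $z>0$. Expand both polynomials in the basis $(b-z)^S$, $b=0,\dots,S$. The coefficients are continuous in the stored numbers, so (A) places them in the first half of $I$. One convolution, with relays in the second half and reader address $z$, evaluates both polynomials.

The request uses $z=\exp\big(\lambda\,ui/\max(u,\eta)\big)$, takes the ratio and multiplies by $u$. This value of $z$ is correct for $u\ge\eta$. For $u<\eta$ the error is at most $2\eta\sum_j|v_j|$. Let $\eta\to0$ and $\lambda\to\infty$.

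Differences of two lookups also give equality tests.

**Blocks.** Let $B_k$ consist of the positions $t\ge1$ with $2^k\le T-t+1<2^{k+1}$, for $0\le k<k_*=\lfloor\log_2T\rfloor+1$. Thus $B_0=\{T\}$. The *workspace* of $B_k$ is $B_{k-1}$, and that of $B_0$ is $B_0$.

Fix $K$. A *label of level $k$* is a grid point for the input coordinates in $B_0,\dots,B_{k-1}$. Number these labels $1,\dots,n_k'$, with $n'_0=1$.

Apply the formulas of Section 5 to the inputs in $B_k$, with $n'=n'_k$, and index the evaluators by $e$. By (A), their numbers $(c_e,z'_e)$ can be stored in the first half of the workspace. The second half is used for lookups. When $\Phi'_i<1$, let $c(i)$ be the valid code determined by $Y_i$ in the proof of Lemma 7.

Define $W_{k_*}(i)$ to be the value of the lift $\hat f$ at the grid point $i$. For $k<k_*$, define
$$W_k(i)=\frac{(1-\Phi'_i)_+\,W_{k+1}(i,c(i))+\sum_e\psi(z_e'-i+1)\,W_{k+1}(i,c_e)}{\max(1,\Phi_i')}.\tag{10}$$
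Here $(i,c)$ is the label $i$ extended by the grid point with code $c$, and terms of weight zero are omitted. By Lemma 7 and induction, $W_0(1)$ is a convex combination of values of $\hat f$ at grid points within $1/K$ of $x$. The *answer* to a request $(u,i)$ of level $k$ is $uW_k(i)$.

**Forward pass.** The last token starts with the request $(1,1)$ of level 0. For $k=0,\dots,k_*-1$, do the following.

- Each request $(u,i)$ of level $k$ looks up $uY_i$ and $u\Phi'_i$, using the senders of (5). It creates the request $\big(u(1-\Phi_i')_+,\,(i,c(i))\big)$ of level $k+1$ at its own token.
- Each evaluator $e$ of $B_k$ has $\psi(z'_e-i+1)>0$ for at most one label $i=i_e$. It creates the request $\big(\psi(z_e'-i_e+1),\,(i_e,c_e)\big)$ of level $k+1$. If there is no such label, the request has weight zero.

All these requests are continuous in their stored form. Requests of level $k$ lie at the last token or in the workspaces of $B_0,\dots,B_{k-1}$. They are therefore at or after the end of the workspace of $B_k$, as (B) requires. Each token holds $O(1)$ requests per level.

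**Backward pass.** Requests of level $k_*$ are answered by a token-wise map. Suppose all requests of level $k+1$ have been answered. Each evaluator of $B_k$ posts its answer at address $i_e$, using two senders as in (3). A request $(u,i)$ of level $k$ looks up $u$ times the sum posted at $i$. It adds the answer to the request that it created, and divides by $\max(1,\Phi'_i)$. By (10), the result is $uW_k(i)$.

The two passes take $O(k_*)$ layers and $O(k_*)$ registers per token. They make $W_0(1)$ attainable at position $T$. The last layer and the error estimate are as in Theorem 2. Letting $K\to\infty$ completes the proof. ∎
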